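# Exact Integral Quadratic Constraints for an ODE Coupled to a Linear PDE of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a strictly proper linear ordinary differential equation (ODE) coupled at the boundary to a linear 1D partial differential equation (PDE). The PDE has constant coefficients, an invertible leading coefficient matrix and arbitrary order. We show that the interconnection is internally $L_2$-stable if and only if the PDE obeys one Integral Quadratic Constraint (IQC) and one linear matrix inequality (LMI) on its Legendre coefficients is feasible at some order. Well-posedness is a conclusion of the test. The IQC contains two constants that depend only on the PDE and its boundary conditions. Any valid choice makes the test exact, and we derive one from an energy inequality or from an algebraic regularity condition. For a fixed PDE and bounded ODE data, the order $(1+o(1))\log\Gamma/\log\log\Gamma$ suffices, where $\Gamma$ is the closed-loop gain. This is sharp for the proposed multipliers. Transport, heat, Korteweg–de Vries and beam equations serve as examples.

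## 1. Introduction

Delays, diffusion, dispersion and flexibility all lead to ODEs that interact with a PDE through its boundary. The IQC approach of Megretski and Rantzer (1997) replaces such a component by quadratic inequalities between finitely many signals. One would like to know whether anything is lost in this replacement.

Seuret and Gouaisbaut (2015) obtained a hierarchy of LMIs for time-delay systems by projecting the state on Legendre polynomials. Their technique was carried over to wave and heat equations (Barreau et al., 2018a; Baudouin et al., 2019). Barreau, Scherer, Gouaisbaut and Seuret (2020) then gave a stability theorem for PDEs of any order, using the IQCs with terminal cost of Scherer and Veenman (2018). That theorem is sufficient only, it assumes well-posedness, and multipliers are supplied for the transport equation alone. Other sufficient tests use eigenfunctions (Lhachemi and Prieur, 2021) or partial integral equations (Talitckii et al., 2023; Jagt and Peet, 2026).

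The closest converse result is due to Bajodek et al. (2022). They proved that the Legendre hierarchy is necessary for retarded systems with one delay, and estimated the order required. For reaction-diffusion couplings, Bajodek et al. (2023b) proposed instability tests and conjectured that they are exact. We know of no exact hierarchy for PDEs of arbitrary order.

We provide one here, under an invertibility assumption on the leading coefficients. The same multiplier serves hyperbolic, parabolic and dispersive equations, and neither subsystem needs to be stable. The hierarchy also recovers every strict frequency-domain inequality between the ODE's disturbance and its state, and thus the exact $L_2$-gain. The LMIs of Barreau et al. (2020) must be changed to achieve this: we prove that no filter and no multiplier make them feasible for the heat equation example of that paper.

Section 2 describes the interconnection. Section 3 contains the main theorem, and Section 4 proves the projection lemma behind it. Section 5 computes the constants of the IQC. Section 6 treats examples, sharpness and the comparison with the earlier theorem.

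**Notation:** $\mathrm{He}(A)=A+A^\top$. The columns of $A^\perp$ form a basis of $\ker A$, and $A^+$ is the pseudo-inverse. The closed right half-plane is $\overline{\mathbb C}_+$. The symbol $\|\cdot\|$ denotes the norm of Euclidean spaces, of $L_2=L_2(0,1)$ and of their products, and $\|w\|_T^2=\int_0^T\|w(t)\|^2dt$. The pairing $\langle\cdot,\cdot\rangle$ on these spaces is bilinear, also for complex arguments, and transposes refer to it. Real quadratic forms are extended to complex vectors as Hermitian forms. The $L_2$-orthogonal projection on polynomials of degree at most $N$ is $\pi_N$. Legendre's differential equation gives $(N+1)(N+2)\|q-\pi_Nq\|^2\le\int_0^1x(1-x)\|q_x(x)\|^2dx$, so that
$$\|q-\pi_Nq\|\le\frac{\|q_x\|}{2N+2},\qquad q\in H^1(0,1).\tag{1}$$

## 2. Problem Statement

Let $X(t)\in\mathbb R^n$ and $z(x,t)\in\mathbb R^l$ for $x\in[0,1]$. The interconnection is
$$\begin{cases}\dot X=AX+BL\mathscr B(z)+f,\\ z_t=\mathscr Az+g,\qquad \mathscr A=F(\partial_x)=\sum_{k=0}^mF_k\partial_x^k,\\ K_{\mathscr B}\mathscr B(z)=Ku,\qquad u=CX+e,\end{cases}\tag{2}$$
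with real constant matrices. Its state is $\mathbf z=(z,X)\in\mathbb X=L_2^l\times\mathbb R^n$ and its input is $\mathbf d=(g,f,e)$.

Let $m_j$ be the degree of the $j$-th column of $F$, with $m=\max m_j$ and $\mu=\sum m_j$, and let $\mathcal H=\prod_jH^{m_j}(0,1)$. The trace $\mathscr B(z)\in\mathbb R^{2\mu}$ lists the values of $\partial_x^kz_j$, $k<m_j$, at $0$ and $1$. The following is assumed throughout.

**Assumption 1.** Every $m_j\ge1$. The matrix $F_*$ whose $j$-th column is that of $F_{m_j}$ is invertible. The matrix $K_{\mathscr B}\in\mathbb R^{\mu\times2\mu}$ has full rank.

The condition on $F$ holds whenever $m\ge1$ and $F_m$ is invertible. It also allows mixed orders, such as a delay together with a diffusion.

**Example 1.** The transport equation $z_t=-z_x/h$ with $z(0)=u$ models a delay $h>0$.

**Example 2.** The heat equation $z_t=\gamma z_{xx}$, $\gamma>0$, with $z(0)=u$ and $z_x(1)=0$, is Example 2 of Barreau et al. (2020).

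**Example 3.** The linear Korteweg–de Vries equation is $z_t=-z_{xxx}+F_2z_{xx}+F_1z_x+F_0z$, with $z(0)=u$ and $z(1)=z_x(1)=0$.

**Example 4.** A clamped beam with a damper and a force at its tip is described by $\partial_tz_1=-\partial_x^2z_2$ and $\partial_tz_2=\partial_x^2z_1$, with $z_1(0)=\partial_xz_1(0)=z_2(1)=0$ and $\partial_xz_2(1)=z_1(1)+u$.

A *trajectory* is a solution of (2) with $\mathbf z(0)=0$ such that, for every $T$, $\mathbf z\in H^1(0,T;\mathbb X)$, $z\in L_2(0,T;\mathcal H)$ and $\|\mathbf d\|_T<\infty$.

**Definition 1.** System (2) is **internally stable**, with gain $\Gamma\ge1$, if $\|\mathbf z\|_T\le\Gamma\|\mathbf d\|_T$ for all trajectories and all $T\ge0$.

**Remark 1.** With $f=Bd$, $g=0$, $e=0$ and $y=CX$, system (2) is the loop of Barreau et al. (2020) without feedthrough, as in both of their examples. Definition 1 implies their notion of stability, which is a finite gain from $d$ to $y$. That notion ignores hidden modes: it holds for $B=0$ and any $A$. A converse theorem therefore has to concern internal stability.

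The frequency-domain version of (2), for complex $z\in\mathcal H$ and $X$, is
$$sX=AX+BL\mathscr B(z)+f,\quad sz=\mathscr Az+g,\quad K_{\mathscr B}\mathscr B(z)=K(CX+e).\tag{3}$$
We use the Paley–Wiener theorem in the following form. A function that is analytic and bounded by $\gamma$ on $\mathrm{Re}\,s>0$, and whose values are operators between Hilbert spaces, defines a causal operator of gain at most $\gamma$ in every norm $\|\cdot\|_T$.

**Lemma 1.** System (2) is internally stable with gain $\Gamma$ if and only if $\|\mathbf z\|\le\Gamma\|\mathbf d\|$ for all solutions of (3) with $s\in\overline{\mathbb C}_+$. In that case (3) has a unique solution on $\overline{\mathbb C}_+$, analytic in $s$. Moreover, (2) is then well-posed: every locally $H^1$ input with $\mathbf d(0)=0$ generates exactly one trajectory.

**Proof:** Take a solution of (3) and let $\vartheta(t)=\min(t,1)$. Then $\vartheta(t)\exp(st)\mathbf z$ is a complex trajectory with input $\exp(st)(\vartheta\mathbf d+\dot\vartheta\,(z,X,0))$. Apply Definition 1 to its real and imaginary parts, divide by $\|\vartheta\exp(s\,\cdot)\|_T$ and let $T\to\infty$. This gives $\|\mathbf z\|\le\Gamma\|\mathbf d\|$.

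Conversely, assume this bound. Since $F_*$ is invertible, $sz=\mathscr Az+g$ is a first-order system in $x$ of dimension $\mu$. Hence (3) reduces to $\mu+n$ linear equations in $\mu+n$ unknowns, with coefficients entire in $s$. The bound makes them nonsingular on $\overline{\mathbb C}_+$, so the solution operator is analytic there and bounded by $\Gamma$.

Multiply a trajectory by a smooth cutoff that equals one on $[0,T]$. The result is a compactly supported trajectory with the same input on $[0,T]$, and its Laplace transform solves (3). The Paley–Wiener theorem gives Definition 1, and hence uniqueness.

Finally, interpolation gives $\|z\|_{\mathcal H}\le\mathrm{const}\,(\|z\|+\|\mathscr Az\|)$. So $s\mathbf z$ in $\mathbb X$ and $z$ in $\mathcal H$ are both $O(|s+1|\,\|\mathbf d\|)$. Inverse Laplace transformation yields a trajectory for every compactly supported $H^1$ input that vanishes at $0$. Causality extends this to locally $H^1$ inputs. $\square$

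For a stable system, $R(s):(g,f)\mapsto\mathbf z$ denotes the solution operator of (3) with $e=0$.

## 3. An Exact IQC Theorem

Let $\mathscr A^\dagger=F(-\partial_x)^\top$. For $z\in\mathcal H$ and $q\in H^m(0,1)^l$, integration by parts gives
$$\langle q,\mathscr Az\rangle=\langle\mathscr A^\dagger q,z\rangle+\mathcal J(q)^\top\mathscr B(z),\tag{4}$$
where $\mathcal J(q)$ is linear in the boundary values of $q,\dots,\partial_x^{m-1}q$.

**Lemma 2.** $\mathcal J$ maps the polynomials of degree at most $2m-1$ onto $\mathbb R^{2\mu}$.

**Proof:** Let $b$ be orthogonal to the image. By Hermite interpolation, $\mathcal J(q)^\top b=0$ for all smooth $q$. Choose $z$ with $\mathscr B(z)=b$ and let $\tilde z$ be its extension by zero to $\mathbb R$. By (4), $F(\partial_x)\tilde z\in L_2(\mathbb R)$. Since $F(i\omega)\,\mathrm{diag}((i\omega)^{-m_j})\to F_*$ as $|\omega|\to\infty$, the Fourier transform shows that $\tilde z_j\in H^{m_j}(\mathbb R)$. Hence $b=0$. $\square$

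Let $\xi_N$ be the coordinate vector of $\pi_Nz$ in the orthonormal Legendre basis. We identify polynomials with their coordinates, so $\eta=\mathrm{col}(\xi_N,X)$ lies in a subspace $\mathbb X_N\subset\mathbb X$ of dimension $(N+1)l+n$. Since $\mathscr A^\dagger$ does not raise degrees, (4) yields the projection filter of Barreau et al. (2020):
$$\dot\xi_N=A_\Psi^N\xi_N+B_\Psi^N\mathscr B(z)+\pi_Ng.\tag{5}$$
Here $(A_\Psi^N)^\top$ and $(B_\Psi^N)^\top$ are the matrices of $\mathscr A^\dagger$ and $\mathcal J$.

We now remove the traces that the boundary conditions leave undetermined. Set
$$\mathcal B_N=\begin{bmatrix}B_\Psi^N\\ BL\end{bmatrix},\qquad \mathcal A_N=\begin{bmatrix}A_\Psi^N&0\\0&A\end{bmatrix}+\mathcal B_NK_{\mathscr B}^+K\begin{bmatrix}0&C\end{bmatrix}.$$
Let the columns of $E=E_N$ be an orthonormal basis of $\ker(\mathcal B_NK_{\mathscr B}^\perp)^\top$. Because $\mathscr B(z)-K_{\mathscr B}^+Ku\in\ker K_{\mathscr B}$, every trajectory satisfies
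$$\tfrac{d}{dt}E^\top\eta=E^\top(\mathcal A_N\eta+v),\tag{6}$$
with $v=\mathrm{col}(\pi_Ng,f)+\mathcal B_NK_{\mathscr B}^+Ke$. Solutions of (3) satisfy (6) *at frequency $s$*, meaning with $s$ in place of $\frac d{dt}$.

**Definition 2.** A pair $(c,\nu)$, with $c\ge1$ and an integer $\nu\ge0$, is **admissible** if
$$\|z\|^2\le c^2\left(\|u\|^2+\|\xi_\nu\|^2+\|sz-\mathscr Az\|^2\right)\tag{7}$$
for all $s\in\overline{\mathbb C}_+$ and all complex $z\in\mathcal H$ and $u$ with $K_{\mathscr B}\mathscr B(z)=Ku$.

This property does not involve $A$, $B$, $C$ or $L$. It is an IQC imposed pointwise on the half-plane, as in quadratic separation (Iwasaki and Hara, 1998; Barreau et al., 2018b). Its finite-horizon version is
$$\|z\|_T^2\le c^2\left(\|u\|_T^2+\|\xi_\nu\|_T^2+\|g\|_T^2\right)\tag{8}$$
for all $T$ and all solutions of the PDE that start from rest. Bessel's inequality allows $z$ to be replaced by $\xi_N$ on the left-hand sides. For $N\ge\nu$, we therefore define the multiplier $M_N$ by
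$$\eta^\top M_N\eta=c^2\left(\|CX\|^2+\|\xi_\nu\|^2\right)-\|\xi_N\|^2 .$$
A constant is called *structural* if it depends only on $F,K_{\mathscr B},K,c,\nu,n$ and an upper bound for $\|A\|$, $\|BL\|$ and $\|C\|$.

**Theorem 1.** Let Assumption 1 hold.

**(a)** System (2) is internally stable if and only if there are an admissible pair $(c,\nu)$, an order $N\ge\nu$ and a symmetric matrix $P$ such that
$$P\succ0,\qquad \mathrm{He}\left(EPE^\top\mathcal A_N\right)+M_N\prec0.\tag{9}$$
The system is then well-posed. The pair can be chosen with $\nu=2m-1$ and so that (8) also holds.

Now fix *any* admissible pair.

**(b)** Feasibility of (9) at order $N$ implies feasibility at order $N+1$. There is a structural constant $\Lambda$ such that, if (2) is internally stable with gain $\Gamma$, then (9) is feasible for every $N\ge1$ with
$$N!\ge\Gamma\Lambda^N.\tag{10}$$
In particular, $N=(1+o(1))\log\Gamma/\log\log\Gamma$ suffices as $\Gamma\to\infty$.

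**(c)** Let (2) be internally stable. Let $G(s)$ be the transfer matrix from $d$ to $X$ when $\mathbf d=(0,B_dd,0)$, and let $\Pi=\Pi^\top$, where $B_d$ and $\Pi$ are real. There is $\varepsilon>0$ with
$$\begin{bmatrix}G(i\omega)\\I\end{bmatrix}^*\Pi\begin{bmatrix}G(i\omega)\\I\end{bmatrix}\preceq-\varepsilon I\qquad\text{for all }\omega\in\mathbb R\tag{11}$$
if and only if there are $N\ge\nu$, $\tau>0$ and $P=P^\top$ such that, for all $(\eta,d)\ne0$,
$$2\eta^\top EPE^\top\left(\mathcal A_N\eta+\begin{bmatrix}0\\B_dd\end{bmatrix}\right)+\tau\,\eta^\top M_N\eta+\begin{bmatrix}X\\d\end{bmatrix}^\top\Pi\begin{bmatrix}X\\d\end{bmatrix}<0.\tag{12}$$

Equation (6) is underdetermined, so it has solutions that do not come from the PDE with the same forcing. The next lemma, proved in Section 4, bounds the low-order part of the discrepancy by a small fraction of the whole, uniformly in the frequency. Let $S$ be the orthogonal projection of $\mathbb X$ on $\mathbb X_\nu$.

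**Lemma 3.** Let $(c,\nu)$ be admissible, let (2) be internally stable with gain $\Gamma$, and let $0<\delta\le1$. There is $\Lambda\ge\nu$, structural for fixed $\delta$, with the following property. If $N\ge1$ satisfies (10), there are operators $\Theta(s)$ on $\mathbb X$, analytic for $\mathrm{Re}\,s>0$ and of norm at most $\delta$ on $\overline{\mathbb C}_+$, such that
$$S\big(\eta-R(s)v\big)=\Theta(s)\big(\eta-R(s)v\big)\tag{13}$$
for all complex $\eta,v\in\mathbb X_N$ satisfying (6) at a frequency $s\in\overline{\mathbb C}_+$.

Note that (10) implies $N\ge\Lambda$, since $N!\le N^N$.

We also need two classical facts (Willems, 1971). Let $\dot\zeta=\hat A\zeta+\hat Bw$ be a controllable finite-dimensional system and let $\sigma(\zeta,w)$ be a quadratic form.

- **(W1)** If $\int_0^T\sigma\,dt\ge0$ for all $T$ and all solutions with $\zeta(0)=0$, then some $P\succeq0$ satisfies $2\zeta^\top P(\hat A\zeta+\hat Bw)\le\sigma(\zeta,w)$ for all $(\zeta,w)$.
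- **(W2)** If $\sigma(\zeta,w)\ge0$ whenever $i\omega\zeta=\hat A\zeta+\hat Bw$ with $\omega\in\mathbb R$, then some symmetric $P$ satisfies the same inequality.

Both apply to (6) with a free $v\in\mathbb X_N$. The state is $\zeta=E^\top\eta$, and the inputs are $v$ and the component of $\eta$ in $\ker E^\top$. This system is controllable because $E^\top$ is onto.

**Proof of Theorem 1:** The proof has four steps. The first three give (a) and (b).

*Step 1: sufficiency.* Let (9) hold and take a solution of (3) with $s\in\overline{\mathbb C}_+$. From (6),
$$0\le2\,\mathrm{Re}(s)\,\eta^*EPE^\top\eta\le\eta^*\mathrm{He}(EPE^\top\mathcal A_N)\eta+2\|P\|\|\eta\|\|v\|.$$
From (7) with $u=CX+e$ and Bessel's inequality,
$$0\le\eta^*M_N\eta+c^2\left(2\|C\|\|\eta\|\|e\|+\|e\|^2+\|g\|^2\right).$$
Adding these and using (9) gives $\varepsilon\|\eta\|^2\le\kappa(\|\eta\|\|\mathbf d\|+\|\mathbf d\|^2)$, with $\varepsilon,\kappa>0$ independent of $s$. So $\|\eta\|$ is at most a constant times $\|\mathbf d\|$, and by (7) the same holds for $\|z\|$. Lemma 1 gives stability and well-posedness.

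*Step 2: stability forces the IQC.* Let $\nu=2m-1$. By Lemma 2, $B_\Psi^\nu$ has full column rank, so $VB_\Psi^\nu=BL$ for some matrix $V$. Take any solution $(z,u,g)$ of the PDE alone, starting from rest, and define
$$X=V\xi_\nu,\qquad f=(VA_\Psi^\nu-AV)\xi_\nu+V\pi_\nu g,\qquad e=u-CV\xi_\nu .$$
By (5), this is a trajectory of (2), so Definition 1 gives (8) for large $c$. The same substitution in (3), combined with Lemma 1, gives (7).

*Step 3: stability forces the LMI.* Fix any admissible pair and set $\kappa_0^2=1+c^2\max(1,\|C\|^2)$. Then
$$\eta^*M_N\eta\le\kappa_0^2\|S\eta\|^2-\|\eta\|^2.\tag{14}$$
Apply Lemma 3 with $\delta=1/(2\kappa_0)$. Let $(\eta,v)$ be any solution of (6) with $E^\top\eta(0)=0$. Multiplying $\eta$ by a cutoff, and changing $v$ accordingly after time $T$, we may assume that both have compact support. By (13), their Laplace transforms satisfy $S\hat\eta=\Theta\hat\eta+(S-\Theta)R\hat v$. The Paley–Wiener theorem gives
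$$\|S\eta\|_T\le\delta\|\eta\|_T+2\Gamma\|v\|_T .$$
With (14), this yields
$$\int_0^T\eta^\top M_N\eta\,dt\le-\tfrac12\|\eta\|_T^2+8\kappa_0^2\Gamma^2\|v\|_T^2.\tag{15}$$
Apply (W1) and then set $v=0$. We obtain $P\succeq0$ with $\mathrm{He}(EPE^\top\mathcal A_N)+M_N\preceq-\frac12I$. Adding a small multiple of $I$ to $P$ gives (9).

To pass from $N$ to $N+1$, pad $E_NPE_N^\top$ with zeros. Its range then lies in that of $E_{N+1}$. The equations for $\xi_N$ and $X$ do not contain the new coefficients, so the second matrix in (9) only gains a diagonal block $-I$. A small perturbation restores $P\succ0$.

*Step 4: proof of (c).* Assume (12) and evaluate it on the solution of (3) at $s=i\omega$. The first term vanishes by (6), and the second is nonnegative by (7). This gives (11).

Now assume (11) and apply Lemma 3 with $\delta\le1/(2\kappa_0)$. Let $\eta$ and $v=\mathrm{col}(0,B_dd)+v'$ satisfy (6) at frequency $i\omega$, with $v'$ arbitrary. By (13) and (14),
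$$\|X-G(i\omega)d\|\le\delta(\|\eta\|+\Gamma\|v\|)+\Gamma\|v'\|,\qquad \eta^*M_N\eta\le-\tfrac12\|\eta\|^2+8\kappa_0^2\Gamma^2\|v\|^2 .$$
By (11) and Young's inequality, the $\Pi$-term is at most $-\frac\varepsilon2\|d\|^2+\mathrm{const}\,\|X-G(i\omega)d\|^2$. For $\tau\le1$, the sum of the last two terms of (12) is therefore at most
$$-\left(\tfrac\varepsilon2-\kappa(\tau+\delta^2)\right)\|d\|^2-\left(\tfrac\tau2-\kappa\delta^2\right)\|\eta\|^2+\kappa\|v'\|^2,$$
where $\kappa$ does not depend on $\tau,\delta,N$ or $\omega$. Choose $\tau$, and then $\delta$, so that both brackets are positive. Apply (W2) with $d$ and $v'$ as inputs in place of $v$, and set $v'=0$. This gives (12). $\square$

**Remark 2.** Take $B_d=B$ and $\Pi=\mathrm{diag}(C^\top C,-\gamma^2I)$ in (c). The infimum of the certified $\gamma$ over all $N$ is then exactly the $L_2$-gain from $d$ to $CX$. Stable filters can be appended to the ODE, so (c) also covers rational multipliers that describe further uncertainties acting on the ODE.

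## 4. Exactness of the Projection Methodology

We prove Lemma 3 by duality. The argument follows the idea of Schatz (1974) for Galerkin methods under a Gårding inequality, whose role is played by (7). The fast polynomial approximation of entire functions was used for delay systems by Bajodek et al. (2023a). The additional difficulty here is that the approximation must be analytic in $s$ and uniform on an unbounded half-plane.

For $\varphi=(q,a)\in\mathbb X$ with $q\in H^m(0,1)^l$, define
$$\beta(\varphi)=\mathcal J(q)+(BL)^\top a,\qquad \mathbb A^\dagger\varphi=\left(\mathscr A^\dagger q,\ A^\top a+(K_{\mathscr B}^+KC)^\top\beta(\varphi)\right).$$
Let $\mathcal V$ be the space of those $\varphi$ for which $(K_{\mathscr B}^\perp)^\top\beta(\varphi)=0$. The range of $E_N$ is $\mathcal V\cap\mathbb X_N$, and $\mathbb A^\dagger$ acts on $\mathbb X_N$ as $\mathcal A_N^\top$. By (4), every solution of (3) satisfies
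$$\langle(s-\mathbb A^\dagger)\varphi,\mathbf z\rangle=\langle\varphi,(g,f)\rangle+\beta(\varphi)^\top(K_{\mathscr B}^+Ke+b),\tag{16}$$
where $b=\mathscr B(z)-K_{\mathscr B}^+Ku\in\ker K_{\mathscr B}$. The term in $b$ vanishes if $\varphi\in\mathcal V$.

**Lemma 4.** For each $\epsilon>0$ and each unit vector $h\in\mathbb X_\nu$, there is a polynomial $\varphi_0\in\mathcal V$ with $\|\varphi_0-h\|\le\epsilon$. For fixed $\epsilon$, its degree has a structural bound.

**Proof:** Write $h=(q,a)$. By Lemma 2, there is $q_1$ of degree at most $2m-1$, with structurally bounded norm, such that $\mathcal J(q_1)=-(BL)^\top a$. Polynomials divisible by $x^m(1-x)^m$ are dense in $L_2^l$ and are annihilated by $\mathcal J$. Choose one, $q_2$, within $\epsilon$ of $q-q_1$, and put $\varphi_0=(q_1+q_2,a)$. The degree can be chosen uniformly, because $q-q_1$ stays in a bounded subset of a fixed finite-dimensional space. $\square$

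From now on, $h_1,\dots,h_r$ is a real orthonormal basis of $\mathbb X_\nu$.

**Lemma 5.** If $(c,\nu)$ is admissible, there are structural constants $R_0,\Gamma_0$ such that $\|\mathbf z\|\le\Gamma_0\|\mathbf d\|$ for all solutions of (3) with $s\in\overline{\mathbb C}_+$ and $|s|\ge R_0$.

**Proof:** By (7), $\|\mathbf z\|\le\kappa_1(\|S\mathbf z\|+\|\mathbf d\|)$. Use Lemma 4 to approximate each $h_i$ by $\varphi_i\in\mathcal V$ within $1/(2\kappa_1\sqrt r)$. By (16), $|s|\,|\langle\varphi_i,\mathbf z\rangle|\le\kappa_2(\|\mathbf z\|+\|\mathbf d\|)$. Both constants are structural. Hence
$$\|S\mathbf z\|\le\frac{\|\mathbf z\|}{2\kappa_1}+\frac{\kappa_2\sqrt r}{|s|}\left(\|\mathbf z\|+\|\mathbf d\|\right),$$
and $R_0=4\kappa_1\kappa_2\sqrt r$ suffices. $\square$

**Proof of Lemma 3:** Let $\epsilon=\delta/(3\sqrt r)$. The letter $\kappa$ denotes constants that are structural for fixed $\delta$. For each $h=h_i$ we construct an analytic function $\varphi(s)\in\mathcal V\cap\mathbb X_N$ whose residual satisfies
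$$\varrho(s):=(s-\mathbb A^\dagger)\varphi(s)-h,\qquad\|\varrho(s)\|\le3\epsilon\quad\text{on }\overline{\mathbb C}_+.\tag{17}$$
This is enough. Indeed, (6) and (16) give
$$\langle(s-\mathbb A^\dagger)\varphi,\eta\rangle=\langle\varphi,v\rangle=\langle(s-\mathbb A^\dagger)\varphi,R(s)v\rangle .$$
So $\langle h_i+\varrho_i(s),\eta-R(s)v\rangle=0$, and (13) holds with $\Theta(s)=-\sum_ih_i\langle\varrho_i(s),\cdot\rangle$, whose norm is at most $3\epsilon\sqrt r=\delta$.

*Step 1: the dual solution.* Take $\varphi_0=(q_0,a_0)$ from Lemma 4 and set $\chi(s)=R(s)^\top\varphi_0=(q,a)$. Thus $\langle\chi,(g,f)\rangle=\langle\varphi_0,\mathbf z\rangle$ for all solutions of (3) with $e=0$. Taking $X=0$ and $z\in C_c^\infty(0,1)^l$ shows that $(s-\mathscr A^\dagger)q=q_0$ in distributions. Multiplying by the adjugate, we find that each component of $q$ solves the scalar differential equation with characteristic polynomial
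$$\lambda^{1+\deg q_0}\det\left(sI-F(-\lambda)^\top\right).\tag{18}$$
In particular, $q$ is smooth on $[0,1]$. We may therefore use (16) with $\varphi=\chi$ and $e=0$. Since $X$ and $b\in\ker K_{\mathscr B}$ are arbitrary, it follows that
$$\chi\in\mathcal V,\qquad(s-\mathbb A^\dagger)\chi=\varphi_0 .$$

For $|\lambda|\ge1$ we have $(F(\lambda)-sI)\,\mathrm{diag}(\lambda^{-m_j})=F_*+O(|s+1|/|\lambda|)$. So (18) has a fixed degree, and its roots are bounded by $\kappa|s+1|$. This implies
$$\sup_{[0,1]}\|\partial_x^kq\|\le(\kappa|s+1|)^{k+1}\|q\|\qquad\text{for all }k\ge0.\tag{19}$$
To see this, first suppose that the roots lie in the unit disc. The coefficients of the monic equation then range over a compact set. So the Cauchy data of a solution are uniformly bounded by its $L_2(0,1)$-norm, and powers of the companion matrix bound all derivatives. The general case follows by rescaling subintervals of length $1/(\kappa|s+1|)$, with $\kappa\ge1$.

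The function $s\mapsto q$ is analytic in $L_2$ and locally bounded in $H^{m+1}$. By interpolation and Cauchy's formula, it is analytic in $H^m$.

*Step 2: polynomial approximation.* Let $N\ge2m-1$. Define $q_N$ by $\partial_x^mq_N=\pi_{N-m}\partial_x^mq$, with the same derivatives of order less than $m$ as $q$ at $x=0$. These derivatives also agree at $x=1$, because $\partial_x^m(q-q_N)$ is orthogonal to polynomials of degree less than $m$. Hence $\chi_N=(q_N,a)$ belongs to $\mathcal V\cap\mathbb X_N$ and is analytic in $s$.

We have $\beta(\chi-\chi_N)=0$ and $\|\partial_x^k(q-q_N)\|\le\|\partial_x^m(q-q_N)\|$ for $k\le m$. Therefore
$$\epsilon_N(s):=\|(s-\mathbb A^\dagger)(\chi-\chi_N)\|\le\kappa|s+1|\,\|(I-\pi_{N-m})\partial_x^mq\| .$$
For $|s|\ge R_0$, use (1), then (19) with $k=m+1$, and the bound $\|q\|\le\Gamma_0\|\varphi_0\|$ from Lemma 5. For $|s|\le R_0$, compare $\pi_{N-m}\partial_x^mq$ with the Taylor polynomial, and use (19) with $k=N+1$ and $\|q\|\le\Gamma\|\varphi_0\|$. Since $N!/(N-m+1)!\le N^{m-1}$, we get
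$$\epsilon_N(s)\le\frac{\kappa|s+1|^{m+3}}N\quad(|s|\ge R_0),\qquad\epsilon_N(s)\le\frac{\Gamma\kappa^N}{N!}\quad(|s|\le R_0).\tag{20}$$

*Step 3: removing the growth in $s$.* For $\omega_0\ge1$, set
$$W(s)=\left(\frac{\omega_0}{s+\omega_0}\right)^{m+3},\qquad\varphi(s)=W(s)\chi_N(s)+\frac{1-W(s)}{s+1}\,\varphi_0 .$$
Then $\varphi(s)\in\mathcal V\cap\mathbb X_N$ once $N\ge\deg q_0$, and
$$\varrho=(\varphi_0-h)-\frac{1-W}{s+1}(I+\mathbb A^\dagger)\varphi_0-W\,(s-\mathbb A^\dagger)(\chi-\chi_N).$$
The first term has norm at most $\epsilon$. On $\overline{\mathbb C}_+$ we have $|1-W|\le(m+3)|s|/\omega_0$, so a structural choice of $\omega_0$ bounds the second term by $\epsilon$.

We also have $|W|\le1$ and $|W|\,|s+1|^{m+3}\le\omega_0^{m+3}$. By (20), the third term is at most $\max(\kappa/N,\ \Gamma\kappa^N/N!)$. Under (10) with $\Lambda\ge\kappa$, this is at most $\kappa/\Lambda$. A large $\Lambda$ therefore gives (17), and also ensures $N\ge\max(\nu,2m-1,\deg q_0)$. $\square$

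**Corollary 1.** Fix an admissible pair. Then (9) is feasible at some order if and only if the closed loop has no eigenvalue in $\overline{\mathbb C}_+$. If the closed loop generates a $C_0$-semigroup on $\mathbb X$, this is also equivalent to exponential stability.

**Proof:** Internal stability excludes such eigenvalues by Lemma 1. In their absence, the solution operator of (3) is continuous on $\overline{\mathbb C}_+$, and Lemma 5 bounds it outside a compact set. Lemma 1 and Theorem 1 then apply. Finally, a $C_0$-semigroup on a Hilbert space is exponentially stable if and only if its resolvent exists and is bounded on $\overline{\mathbb C}_+$ (Prüss, 1984). $\square$

## 5. Generating the IQC

By Theorem 1(a), a PDE without an admissible pair belongs to no internally stable loop (2). By Theorem 1(b), a crude pair costs only a higher order $N$. We give two ways to find one.

### 5.1 General idea

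**Lemma 6.** In both statements, $z\in\mathcal H$ and $u$ are arbitrary subject to $K_{\mathscr B}\mathscr B(z)=Ku$.

(i) Suppose that a bounded self-adjoint operator $\mathcal P\succeq0$ on $L_2^l$ satisfies
$$2\langle\mathcal Pz,\mathscr Az\rangle\le-\|z\|^2+c_0^2(\|u\|^2+\|\xi_\nu\|^2)$$
for real $z$ and $u$. Then $(c,\nu)$ is admissible with $c=\max(1,\sqrt2c_0,2\|\mathcal P\|)$.

(ii) Suppose that, for $s\in\overline{\mathbb C}_+$ with $|s|\ge R_1$,
$$\|z\|\le a\left(\|u\|+\|sz-\mathscr Az\|\right).\tag{21}$$
Let $b$ be such that $\|z_x\|\le b(\|z\|+\|sz-\mathscr Az\|)$ for $|s|\le R_1$. Then $(c,\nu)$ is admissible with $c^2=\max(5,2a^2)$ and any $\nu\ge b-1$.

A constant $b$ always exists. It is computed from $F$ and $R_1$ by solving $sz=\mathscr Az+g$ for the highest derivatives and interpolating the intermediate ones.

**Proof:** Let $g=sz-\mathscr Az$. In (i), splitting into real and imaginary parts gives
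$$0\le2\,\mathrm{Re}(s)\langle\mathcal P\bar z,z\rangle\le-\|z\|^2+c_0^2(\|u\|^2+\|\xi_\nu\|^2)+2\|\mathcal P\|\|z\|\|g\|,$$
and Young's inequality yields (7). In (ii), inequality (21) covers $|s|\ge R_1$. For $|s|\le R_1$, (1) gives $\|z\|\le\|\xi_\nu\|+\frac12(\|z\|+\|g\|)$, so $\|z\|\le2\|\xi_\nu\|+\|g\|$. $\square$

### 5.2 Application to regular boundary conditions

Estimate (21) follows from an algebraic condition, by the classical asymptotic method of Birkhoff (see Naimark, 1967). Let $F_m$ be invertible and define the $ml\times ml$ matrices
$$A_0=\begin{bmatrix}0&I_{(m-1)l}\\F_m^{-1}&0\end{bmatrix},\qquad A_1=\mathrm{diag}\left(0,-F_m^{-1}F_{m-1}\right).$$
For each eigenvalue $\lambda$ of $A_0$, let $Q_\lambda$ be its spectral projection. Put $x_\lambda=0$ if $\mathrm{Re}\,\lambda<0$, and $x_\lambda=1$ otherwise. Let $\mathcal O$ be the set of eigenvalues with $\mathrm{Re}(\lambda\exp(\frac{i\pi}{2m}))=0$, and put $\bar A=\sum_{\lambda\in\mathcal O}Q_\lambda A_1Q_\lambda$.

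In each row of $K_{\mathscr B}\mathscr B(z)$, keep only the derivatives of the highest order present in that row. Write the result as $K_0Y(0)+K_1Y(1)$ with $Y=\mathrm{col}(z,\dots,\partial_x^{m-1}z)$.

**Proposition 1.** Assume that $F_m$ is invertible and that:

1. $\mathrm{Re}(\rho\lambda)\ne0$ for all eigenvalues $\lambda$ of $A_0$ and all $\rho\ne0$ with $0\le\arg\rho<\frac\pi{2m}$;
2. the eigenvalues in $\mathcal O$ are semisimple;
3. the following matrix is invertible for all complex $\zeta_\lambda$ with $|\zeta_\lambda|\le1$:
$$\Delta(\zeta)=\sum_\lambda K_{x_\lambda}Q_\lambda+\sum_{\lambda\in\mathcal O}\zeta_\lambda K_{1-x_\lambda}\exp\big((1-2x_\lambda)\bar A\big)Q_\lambda .$$

Then (21) holds, so an admissible pair exists.

**Proof:** By conjugation, it is enough to consider $s=\rho^m$ with $0\le\arg\rho\le\frac\pi{2m}$. The vector $Y_\rho=\mathrm{col}(\rho^{-k}\partial_x^kz)_{k<m}$ satisfies
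$$\partial_xY_\rho=\left(\rho A_0+A_1+O(|\rho|^{-1})\right)Y_\rho+O(1)g .$$
Solve the Sylvester equation $A_0\Xi-\Xi A_0+A_1=\sum_\lambda Q_\lambda A_1Q_\lambda$, whose nonzero blocks couple only distinct eigenvalues. For large $|\rho|$, put $Y_\rho=(I+\Xi/\rho)U$. Then
$$U_x=(\rho A_0+\bar A)U+w,\qquad w=\sum_{\lambda\notin\mathcal O}Q_\lambda A_1Q_\lambda U+O(|\rho|^{-1})U+O(1)g .$$
Let $\Phi_\lambda(t)=\exp(t(\rho A_0+\bar A))Q_\lambda$ and $\alpha=\sum_\lambda Q_\lambda U(x_\lambda)$. Variation of constants gives
$$U(x)=\sum_\lambda\Phi_\lambda(x-x_\lambda)\alpha+\sum_\lambda\int_{x_\lambda}^x\Phi_\lambda(x-\theta)w(\theta)\,d\theta.\tag{22}$$

Only arguments $t$ with $|t|\le1$ and $t\,\mathrm{Re}\,\lambda\le0$ occur in (22). For $\lambda\notin\mathcal O$, condition 1 gives $\|\Phi_\lambda(t)\|\le\kappa\exp(-|\rho t|/\kappa)$ for some $\kappa>0$. For $\lambda\in\mathcal O$, condition 2 gives $\Phi_\lambda(t)=\exp(t\rho\lambda)\exp(t\bar A)Q_\lambda$, with $|\exp(t\rho\lambda)|\le1$. In this case $Q_\lambda$ also annihilates the first term of $w$. All integrals in (22) are therefore $O(\|g\|+\|U\|_\infty/|\rho|)$.

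Divide each boundary condition by $\rho^k$, where $k$ is its order. This gives $K_0U(0)+K_1U(1)=O(\|u\|+\|U\|_\infty/|\rho|)$. Substituting (22), with $\zeta_\lambda=\exp((1-2x_\lambda)\rho\lambda)$, we obtain
$$\Delta(\zeta)\alpha=O\left(\|u\|+\|g\|+\|U\|_\infty/|\rho|\right).$$
By condition 3 and compactness, $\Delta(\zeta)^{-1}$ is bounded. Returning to (22),
$$\|U\|_\infty\le a_1(\|u\|+\|g\|)+a_2\|U\|_\infty/|\rho| .$$
The last term is absorbed once $|\rho|\ge2a_2$, which proves (21). $\square$

The constants in this proof involve only norms and spectral data of the displayed matrices and $\max_\zeta\|\Delta(\zeta)^{-1}\|$. Conditions 1 and 2 hold for first-order systems with $F_1$ diagonalizable over $\mathbb R$, for scalar equations of odd order, and for parabolic systems in the sense of Petrovskii. In the parabolic case $\mathcal O$ is empty, and condition 3 is a single determinant.

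## 6. Examples and Discussion

### 6.1 Admissible pairs

In Example 1, integration in $x$ gives $\|z\|\le\|u\|+h\|g\|$.

In Example 2, let $\mathscr A_0\preceq-\frac{\gamma\pi^2}4I$ be the self-adjoint operator obtained for $u=0$. Regarding $u$ as a constant function, $z=-\mathscr A_0(s-\mathscr A_0)^{-1}u+(s-\mathscr A_0)^{-1}g$. Hence $\|z\|\le\|u\|+4\|g\|/(\gamma\pi^2)$.

In Example 3, the eigenvalues of $A_0$ are $-1$ and $\lambda_\pm=\exp(\pm i\pi/3)$, and $\mathcal O=\{\lambda_+\}$. In the basis of eigenvectors $\mathrm{col}(1,\lambda,\lambda^2)$,
$$\Delta(\zeta)=\begin{bmatrix}1&*&0\\0&1&1\\0&\lambda_+&\lambda_-\end{bmatrix}.$$
So Proposition 1 applies for all $F_0,F_1,F_2$, including those for which the PDE is unstable.

In Example 4, let $\theta(x)=\int_0^xz_2$ and $a=z_1(1)$. Use the classical multiplier functional $\langle\mathcal Pz,z\rangle=2\|z\|^2+2\int_0^1xz_1\theta\,dx$, for which $I\preceq\mathcal P\preceq3I$. Integration by parts and $|\theta(1)|\le\|z_2\|$ give
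$$2\langle\mathcal Pz,\mathscr Az\rangle=a^2-(4a+2\theta(1))(a+u)-\|z_1\|^2-3\|z_2\|^2\le-\|z\|^2+\tfrac75u^2,$$
so Lemma 6(i) applies.

| PDE | $c^2$ | $\nu$ |
|---|---|---|
| Transport | $1+h^2$ | $0$ |
| Heat | $1+16/(\gamma^2\pi^4)$ | $0$ |
| Korteweg–de Vries | from Proposition 1 and Lemma 6(ii) | from Lemma 6(ii) |
| Beam | $36$ | $0$ |

*Table 1. Admissible pairs. With each of them, the hierarchy (9) is exact for every $A$, $B$, $C$ and $L$.*

### 6.2 Sharpness of the order

Let $\alpha=\exp(-1)$ and $0<\sigma\le1$, and consider
$$z_t=-z_x-z+g,\qquad z(0)=X+e,\qquad\dot X=-(\alpha+\sigma)X+z(1)+f .$$
The characteristic function $s+\alpha+\sigma-\alpha\exp(-s)$ has real part at least $\sigma$ on $\overline{\mathbb C}_+$ and equals $\sigma$ at $s=0$. The system is thus internally stable, and its smallest gain $\Gamma$ lies between $1/\sigma$ and $\mathrm{const}/\sigma$.

Let $\ell_k$ be the normalized Legendre polynomial of degree $k$. Rodrigues' formula gives
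$$I_N:=\int_0^1\exp(x-1)\,\ell_{N+1}(x)\,dx\ge\alpha\frac{(N+1)!}{(2N+3)!}\ge\frac\alpha{(2N+3)^{N+2}} .$$
Suppose that $\sigma\le I_N/4$. Take $X=1$, $f=e=0$ and $g=\sigma\ell_{N+1}/I_N$, and solve $z_x=-z+g$ with $z(0)=1$. Then $z(1)=\alpha+\sigma$, so (3) holds at $s=0$. Moreover, $\|z\|\le\|\exp(-x)\|+\frac14<1$.

Since $\pi_Ng=0$, (6) gives $E^\top\mathcal A_N\eta=0$, while $\eta^\top M_N\eta\ge c^2-\|z\|^2>0$. So (9) is infeasible. For every admissible pair, feasibility therefore requires $N\ge(1-o(1))\log\Gamma/\log\log\Gamma$ as $\sigma\to0$, which matches Theorem 1(b). This lower bound concerns the multipliers $M_N$ only.

### 6.3 Relation with the earlier theorem

Theorem 1 of Barreau et al. (2020) uses a finite-dimensional filter with state $\xi$, input $(u,\mathscr B(z))$ and output $\psi=C_\Psi\xi+D_yu+D_{\mathscr B}\mathscr B(z)$. It has three hypotheses:

- $\int_0^T\psi^\top M\psi\,dt+\xi(T)^\top Z\xi(T)\ge0$ for all $T$ and all solutions of the PDE from rest, with $g=0$ and arbitrary $u$;
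- $P\succ\mathrm{diag}(Z,0)$;
- with $\eta=\mathrm{col}(\xi,X)$ and $\mathbf d=0$, the form $2\eta^\top P\dot\eta+\psi^\top M\psi$ in $(\eta,\mathscr B)$ is negative definite on $\{K_{\mathscr B}\mathscr B=KCX\}$.

**Proposition 2.** (i) For Example 2, no ODE, filter or matrices $M,Z,P$ satisfy these hypotheses.

(ii) Suppose that $F_m$ is invertible, that (2) is internally stable, and that the gain from $\mathbf d$ to the whole trace $\mathscr B(z)$ is also finite. Then the hypotheses hold with $Z=0$ and the filter (5) of some order.

**Proof:** (i) Taking $\eta=0$ shows that $D_{\mathscr B}^\top MD_{\mathscr B}$ is negative definite on $\ker K_{\mathscr B}$. Write $\mathscr B(z)=\mathrm{col}(u,0,0,0)+b$, where $b=\mathrm{col}(0,z(1),z_x(0),0)\in\ker K_{\mathscr B}$. Then, for some $\varepsilon,\kappa>0$,
$$\psi^\top M\psi\le-\varepsilon\|b\|^2+\kappa(\|u\|^2+\|\xi\|^2).$$
For $t\le T\le1$, the filter satisfies $\|\xi(t)\|^2\le\mathrm{const}\cdot T(\|u\|_T^2+\|b\|_T^2)$. For a small fixed $T$, the IQC therefore implies $\|z_x(0,\cdot)\|_T\le\mathrm{const}\,\|u\|_T$.

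Now take $u(t)=\phi(t)\exp(i\omega_1t)$, with $\phi\ne0$ smooth and compactly supported in $(0,T)$. The transfer function from $u$ to $z_x(0)$ at frequency $\omega$ is $-\rho\tanh\rho$, where $\rho^2=i\omega/\gamma$. By Plancherel's theorem,
$$\mathrm{Re}\int_0^Tu^*z_x(0,t)\,dt=-\frac1{2\pi}\int_{\mathbb R}\mathrm{Re}(\rho\tanh\rho)\,\|\hat\phi(\omega-\omega_1)\|^2d\omega .$$
The function $\mathrm{Re}(\rho\tanh\rho)$ is continuous in $\omega$ and tends to $+\infty$ with $|\omega|$. So the right-hand side tends to $-\infty$ as $\omega_1\to\infty$, while the left-hand side stays bounded. This is a contradiction.

(ii) Step 2 of the proof of Theorem 1 now gives an admissible pair for which (8) holds with $\|\mathscr B(z)\|_T^2$ added on the left. We may replace $u$ by $K^+K_{\mathscr B}\mathscr B(z)$, which has the same image under $K$ and no larger norm. So the first hypothesis holds with $Z=0$, $\psi=\mathrm{col}(\mathscr B,\xi_N)$ and
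$$\psi^\top M\psi=c^2\left(\|K^+K_{\mathscr B}\mathscr B\|^2+\|\xi_\nu\|^2\right)-\|\xi_N\|^2-\|\mathscr B\|^2 .$$
On $\{K_{\mathscr B}\mathscr B=KCX\}$, this is at most $\eta^\top M_N\eta-\|\mathscr B\|^2$. If $P$ solves (9), then $EPE^\top+\varepsilon I$ satisfies the other two hypotheses for small $\varepsilon>0$. $\square$

The earlier LMIs thus fail for Example 2 because they require an $L_2$ bound on the heat flux. The matrix $E$ removes this requirement.

## 7. Conclusion & Perspectives

Under Assumption 1, one IQC and the Legendre filter characterize the internal stability of an ODE coupled to a PDE of any order. The resulting hierarchy certifies well-posedness, recovers the exact $L_2$-gain of the ODE channel, and needs an order that grows more slowly than the logarithm of the closed-loop gain.

The test requires an admissible pair as an input. Such a pair exists for every stable loop, but we construct it only under the hypotheses of Lemma 6 or Proposition 1, and a general algorithm is not provided. The constant $\Lambda$ has not been optimized, and the numerical behaviour of (9) at low orders remains to be studied. Variable coefficients and singular leading coefficient matrices are natural next cases.
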